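# Optimal Deterministic Gradient Complexity for Semi-Infinite Optimization Problems with Few Bands of Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification imposed over an interval of times or frequencies consists of infinitely many constraints, but it typically fails on only a few subintervals, or bands. We show that the number of bands governs the gradient complexity of the problem. Suppose that the objective and constraints, possibly nonconvex, have $L$-Lipschitz gradients. Suppose also that a feasible point with optimality gap at most $\Delta$ is given, and that the gradients are bounded by $G$ on the corresponding feasible sublevel set. If there are never more than $m$ bands, a feasible $\epsilon$-Fritz John point can be found with
$$O\big(m\,[\,L\Delta/\epsilon^2+\log(2+G^2/(m\epsilon^2))\,]\big)$$
feasibility tests and gradient evaluations, while storing $O(m)$ gradients. A failed test need only return one arbitrary violated constraint. The bound does not depend on the number of variables or on the discretization. It requires no regularity in the index variable, no nondegeneracy and no knowledge of $m$. For general index sets it holds with $m$ replaced by the Vapnik–Chervonenkis dimension of the violation sets. When $L\Delta\le G^2$ and $\epsilon$ is small, we prove a matching lower bound for deterministic algorithms that use this information in unrestricted dimension.

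**Key words.** Semi-infinite optimization, nonconvex optimization, oracle complexity, bundle methods, volumetric barrier, VC dimension

## 1. Introduction

A designer who bounds a step response or a frequency response imposes a continuum of constraints. The response, however, usually has only a few peaks, and a design that misses the specification does so on a few intervals around them. It has long been expected that the number of peaks, rather than the number of constraints, should determine how many gradients an optimization algorithm needs. This paper proves a global and sharp form of that expectation.

The problem to be studied is
$$(P)\qquad \text{minimize } f(x)\ \text{ s.t. }\ \phi(x,\omega)\le 0\quad \forall\,\omega\in\Omega,$$
where $x\in\mathbb R^n$ and, in the main case of interest, $\Omega$ is an interval or a mesh in an interval. Polak and Mayne [1] used the gradients at all nearly active mesh points. Gonzaga, Polak and Trahan [2] used only those at nearly active local maximizers. Panier and Tits [3] showed that this can fail on a coarse mesh, and restored global convergence by remembering up to $n+1$ earlier gradients. These convergence theorems do not bound the total work. Local reduction [4] does replace $P$ by a problem with one constraint per peak, but only near a point where the peaks are nondegenerate. Elsewhere peaks can appear, merge, flatten or move arbitrarily fast.

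Several global complexity bounds are now available. Treating $P$ as a weakly convex problem gives $O(\epsilon^{-4})$ subgradient evaluations [5], an order that cannot be improved for general weakly convex functions [6]. For nonconvex semi-infinite problems, the bounds in [7] are at best of order $\epsilon^{-3}$ and require strong concavity or a Polyak–Łojasiewicz condition in $\omega$. Those in [8] are at best of order $\epsilon^{-6}\log(1/\epsilon)$ and require concavity. (These two papers also account for the maximization over $\omega$, which we leave to an oracle.) Zhang and Sra [9] obtain the order $\epsilon^{-2}$ for weakly convex functions with finitely many unknown smooth pieces. Their constant grows with the number of pieces, which for a discretization of $P$ can be the number of mesh points. For convex problems, Gladin [10] gives a cutting plane method that adapts to gradients lying close to a fixed subspace of low dimension. A bound on the number of peaks implies none of these structural hypotheses.

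We assume only that each set $\{\omega\mid\phi(x,\omega)>0\}$ consists of at most $m$ intervals. Under standard smoothness and boundedness assumptions in $x$, and from a feasible starting point, our algorithm finds an $\epsilon$-stationary point in
$$O\left(m\left[\frac{L\Delta}{\epsilon^2}+\log\Big(2+\frac{G^2}{m\epsilon^2}\Big)\right]\right)\tag{1.1}$$
evaluations. The leading term is the cost of linearizing $m$ ordinary constraints at each of $L\Delta/\epsilon^2$ iterations. The logarithm is paid once, rather than at every iteration. In the parameter range of Section 5, both terms are necessary for deterministic algorithms.

The algorithm takes from [3], and from bundle methods generally [11], the idea of remembering gradients with weights that measure their relevance. Its trial points and deletion rule come from Vaidya's volumetric method [12], in a regularized form related to those of [13,14]. Two arguments are new. First, if many remembered constraints are all significant, then some of them can be violated in every possible pattern near the current iterate. This is incompatible with having few bands, so the memory stays of size $O(m)$. Second, the information measured by the volumetric barrier survives a move of the iterate up to a loss of $O(m)$, although the problem is nonconvex and the gradients may be arbitrarily old.

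Section 2 gives the assumptions and introduces the dimension used in the analysis. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 discusses discretization and limitations.

## 2. Preliminaries

Unless stated otherwise, $\Omega$ is an arbitrary nonempty set. Norms are Euclidean and gradients are taken with respect to $x$.

**Assumption 1.** The functions $f$ and $\phi(\cdot,\omega)$, $\omega\in\Omega$, have $L$-Lipschitz gradients on $\mathbb R^n$.

**Assumption 2.** A feasible point $x_0$ is given. On the set $X_0$ of feasible points with $f(x)\le f(x_0)$, we have $f(x_0)-f(x)\le\Delta$, $\|\nabla f(x)\|\le G$, and $\|\nabla\phi(x,\omega)\|\le G$ for all $\omega$.

The *violation set* at $y$ is
$$B(y)=\{\omega\in\Omega\mid\phi(y,\omega)>0\}.$$
An *evaluation* at $y$ returns $f(y)$ and $\nabla f(y)$. It also either reports that $y$ is feasible, or returns one $\omega\in B(y)$ together with $\phi(y,\omega)$ and $\nabla\phi(y,\omega)$. The algorithm has no control over which violated index is returned.

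A feasible point $x$ is *$\epsilon$-stationary* if there are $\omega_1,\dots,\omega_l\in\Omega$ and $\mu_0,\dots,\mu_l\ge0$ with sum 1 such that
$$\Big\|\mu_0\nabla f(x)+\sum_{j=1}^l\mu_j\nabla\phi(x,\omega_j)\Big\|\le\epsilon,\qquad \sum_{j=1}^l\mu_j|\phi(x,\omega_j)|\le\frac{\epsilon^2}{L}.\tag{2.1}$$

This is an approximate Fritz John condition. It gives an approximate Kuhn–Tucker condition under a uniform constraint qualification. Suppose that, at every point of $X_0$, each convex combination of constraints with value at least $-\eta^2/L$ has gradient of norm at least $\eta$. Let $x\in X_0$ satisfy (2.1) with $\epsilon\le\eta/2$. Then either $\mu_0>1/2$ or $(1-\mu_0)\eta\le\epsilon+\mu_0G$. In both cases $\mu_0\ge\eta/(2G+2\eta)$, and (2.1) can be divided by $\mu_0$.

When $\Omega\subset\mathbb R$, we say that $P$ has *at most $m$ bands* if every $B(y)$ is the intersection of $\Omega$ with a union of at most $m$ intervals. This property is inherited by every discretization. On a compact interval it holds if each $\phi(y,\cdot)$ is continuous and has at most $m$ local maximizers with positive value, since each component of $B(y)$ contains one.

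A finite set of indices is *shattered* if each of its subsets is its intersection with some $B(y)$. The *Vapnik–Chervonenkis (VC) dimension* of the violation sets is the supremum of the sizes of shattered sets. We need only a local version with a margin, in the spirit of the scale-sensitive dimensions of [15].

Fix $\epsilon>0$ and put $r=\epsilon/(10L)$. The *local dimension* $D$ is the supremum of the integers $l\ge0$ for which there exist $x\in X_0$ and $\omega_1,\dots,\omega_l\in\Omega$ with the following property: for every $\chi\in\{-1,1\}^l$, some $y$ with $\|y-x\|\le r$ satisfies
$$\chi_j\phi(y,\omega_j)\ge|\phi(x,\omega_j)|+Lr^2,\qquad j=1,\dots,l.\tag{2.2}$$

**Proposition 2.1.** Under Assumptions 1 and 2:

(i) $D$ is at most the VC dimension of the violation sets;

(ii) if $P$ has at most $m$ bands, then $D\le2m$;

(iii) $D\le\min\{n,\ 400G^2/\epsilon^2\}$.

*Proof.* Indices satisfying (2.2) for all $\chi$ are distinct and shattered, which gives (i). A union of $m$ intervals cannot contain exactly the first, third, fifth, … of $2m+1$ ordered points, which gives (ii).

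For (iii), let $g_j=\nabla\phi(x,\omega_j)$. Assumption 1 and (2.2) imply $\chi_j\langle g_j,y-x\rangle\ge Lr^2/2$. Given $\alpha\in\mathbb R^l$, choose $\chi$ with $\alpha_j=\chi_j|\alpha_j|$. Then
$$\Big\|\sum_j\alpha_jg_j\Big\|\ge\frac{Lr}{2}\sum_j|\alpha_j|.$$
Thus the $g_j$ are linearly independent. Averaging over signs shows that $\|\sum_j\alpha_jg_j\|\le G\sqrt l$ for some $\alpha\in\{-1,1\}^l$. Hence $l\le4G^2/(Lr)^2=400G^2/\epsilon^2$. □

We shall use the restricted invertibility theorem of Spielman and Srivastava. The following is their result with parameter $1/2$, applied to $(A^TA)^{1/2}$ and the standard basis.

**Theorem 2.2** ([16]). Let $A$ be a nonzero matrix with $p$ columns, spectral norm $\|A\|$ and Frobenius norm $\|A\|_F$. There is a set $S$ of at least $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns such that the corresponding submatrix satisfies
$$A_S^TA_S\succeq\frac{\|A\|_F^2}{4p}I.$$

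## 3. The Algorithm

Replace $f(x)$ and $\phi(x,\omega)$ by $f(rx)/(Lr^2)$ and $\phi(rx,\omega)/(Lr^2)$, and rescale the tolerance accordingly. This preserves (2.1) and the quantities $D$, $L\Delta/\epsilon^2$ and $G/\epsilon$. Until Theorem 4.8 we may therefore assume
$$L=1,\qquad r=1,\qquad\epsilon=10.$$

Give the objective its own index $*$, so that $\phi(\cdot,*)=f$. The algorithm keeps a feasible iterate $x$, a memory size $M$, and a list $J$ of at most $M$ *records*. Record $j$ consists of a pair $(y_j,\omega_j)$, with $\omega_j\in\Omega\cup\{*\}$, and the value and gradient found there. It defines the function
$$c_j(y)=\phi(y_j,\omega_j)+\langle\nabla\phi(y_j,\omega_j),y-y_j\rangle-\tfrac12\|y-y_j\|^2,$$
which is a global minorant of $\phi(\cdot,\omega_j)$. At the iterate $x$, the record has slope $a_j$, weight $W_j$ and slack function $s_j$ given by
$$a_j=\nabla c_j(x),\qquad W_j=\begin{cases}-c_j(x),&\omega_j\in\Omega,\\ f(x)-c_j(x),&\omega_j=*,\end{cases}\qquad s_j(d)=W_j-1-\langle a_j,d\rangle.$$
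Updating these when $x$ moves requires no further evaluation.

The optimality function is
$$\pi(x,J)=\min_{\mu}\Big\{\Big\|\sum_{j\in J}\mu_ja_j\Big\|+\sum_{j\in J}\mu_jW_j\Big\}=\max_{\|d\|\le1}\ \min_{j\in J}\,\{W_j-\langle a_j,d\rangle\},\tag{3.1}$$
where $\mu$ ranges over the unit simplex and the equality is the minimax theorem. We set $\pi(x,\emptyset)=+\infty$.

A state $(x,J,M)$ is called *regular* if $x\in X_0$, $|J|\le M$ and $\pi(x,J)>9$. In a regular state there is a vector $d^*$ with
$$\|d^*\|\le1,\qquad s_j(d^*)>8\quad\forall\,j\in J.\tag{3.2}$$
On the nonempty open polyhedron where all the slacks are positive, define
$$V(d)=\frac12\log\det\Big(I+\frac1M\sum_{j\in J}\frac{a_ja_j^T}{s_j(d)^2}\Big),\qquad F(d)=\frac M2\|d\|^2+V(d).$$

By the Cauchy–Binet formula, the determinant is a nonnegative combination of the log-convex functions $\prod_{j\in S}s_j^{-2}$, $S\subset J$. Hence $V$ is convex. It is also nonnegative and tends to infinity at the boundary of the polyhedron. Thus $F$ has a unique minimizer $d$, called the *center*. The value $\Phi=F(d)\ge0$ is the *potential* of the state.

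At the center, put
$$u_j=\frac{a_j}{s_j(d)},\qquad H=MI+\sum_{j\in J}u_ju_j^T,\qquad\sigma_j=u_j^TH^{-1}u_j\in[0,1).$$
The number $\sigma_j$ is the *leverage* of record $j$. The equation $\nabla F(d)=0$ reads
$$Md+\sum_{j\in J}\sigma_ju_j=0.\tag{3.3}$$

**Algorithm V.**

*Parameter.* $\kappa=1/200$.

*Data.* A feasible point $x_0$.

*Step 0. Initialization.* Set $x=x_0$, $M=1$ and $J=\emptyset$.

*Step 1. Optimality test.* If $\pi(x,J)\le9$, return $x$ and stop.

*Step 2. Centering and deletion.* Compute the center $d$ and the leverages. If some leverage is less than $\kappa$, delete one record of smallest leverage and repeat Step 2.

*Step 3. Memory update.* If $|J|=M$, double $M$, set $J=\emptyset$ and go to Step 2.

*Step 4. Evaluation.* Perform an evaluation at $y=x+d$.

* If a violated index $\omega$ is returned, add $(y,\omega)$ to $J$.
* If $y$ is feasible and $f(y)>f(x)-1$, add $(y,*)$ to $J$.
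* Otherwise set $x=y$ and keep $J$.

Go to Step 1. □

The first two cases of Step 4 are *null steps*, and the third is a *serious step*. Deleting a record cannot decrease $\pi$. Therefore every state met in Step 2 is regular, and the algorithm is well defined. It uses $L$ and $\epsilon$ through the scaling, but not $m$, $D$, $G$ or $\Delta$.

## 4. Convergence Analysis

We first show that the weight of a record controls its error, regardless of its age. Given the iterate $x$, write $\phi_j=\phi(\cdot,\omega_j)$ if $\omega_j\in\Omega$, and $\phi_j=f-f(x)$ if $\omega_j=*$.

**Lemma 4.1.** If $x$ is feasible, then for every record $j$ and every $h\in\mathbb R^n$,
$$|\phi_j(x)|\le W_j,\qquad\|\nabla\phi_j(x)-a_j\|\le W_j+1,\qquad|\phi_j(x+h)-\langle a_j,h\rangle|\le W_j+\tfrac32\|h\|^2.$$

*Proof.* The function $e=\phi(\cdot,\omega_j)-c_j$ is nonnegative and has a 2-Lipschitz gradient. By the definitions,
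$$\phi_j(x+h)=-W_j+\langle a_j,h\rangle-\tfrac12\|h\|^2+e(x+h).\tag{4.1}$$
Take $h=0$. Since $\phi_j(x)\le0$, we get $|\phi_j(x)|+e(x)=W_j$. This proves the first inequality and shows that $e(x)\le W_j$.

Next,
$$0\le e\big(x-\tfrac12\nabla e(x)\big)\le e(x)-\tfrac14\|\nabla e(x)\|^2.$$
Hence $\|\nabla e(x)\|\le2\sqrt{W_j}\le W_j+1$, which is the second inequality. Finally,
$$0\le e(x+h)\le\big(\sqrt{W_j}+\|h\|\big)^2\le2W_j+2\|h\|^2.$$
Substitution in (4.1) gives the third. □

**Proposition 4.2.** If Algorithm V stops, it returns an $\epsilon$-stationary point, and (2.1) holds with $l\le M$.

*Proof.* Let $\mu$ attain the minimum in (3.1). By Lemma 4.1,
$$\Big\|\sum_j\mu_j\nabla\phi_j(x)\Big\|\le\pi(x,J)+1\le10,\qquad\sum_j\mu_j|\phi_j(x)|\le9.$$
Collecting the multipliers of the records with index $*$ into $\mu_0$ gives (2.1). □

We now bound the memory size.

**Lemma 4.3.** In a regular state, the center satisfies
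$$\|d\|\le2,\qquad\sum_{j\in J}\sigma_j\frac{2W_j+3}{s_j(d)}\le3M.$$

*Proof.* For any $w$ we have $s_j(w)/s_j(d)=1-\langle u_j,w-d\rangle$. Since $\sum_j\sigma_j\le M$, equation (3.3) gives
$$\sum_j\sigma_j\frac{s_j(w)}{s_j(d)}\le M\big(1+\langle d,w-d\rangle\big).$$
For $w=d^*$ this yields
$$0\le8\sum_j\frac{\sigma_j}{s_j(d)}\le M(1+\|d\|-\|d\|^2)\le\frac54M.$$
In particular $\|d\|\le2$. For $w=0$ it yields $\sum_j\sigma_j(W_j-1)/s_j(d)\le M$. As $2W_j+3=2(W_j-1)+5$, the sum in the statement is at most $2M+25M/32$. □

The next proposition is the only place where the structure of the violation sets is used.

**Proposition 4.4.** Step 3 does not double $M$ if $M\ge144\kappa^{-3}(D+2)$.

*Proof.* Suppose that it does. Then $|J|=M$ and all leverages are at least $\kappa$. Put
$$\zeta_j=\frac{2W_j+3}{s_j(d)}>0.$$
By Lemma 4.3, $\sum_j\zeta_j\le3M/\kappa$. Hence the set $J'=\{j\mid\zeta_j\le6/\kappa\}$ has at least $M/2$ elements.

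Let $A$ have columns $H^{-1/2}u_j$, $j\in J'$. The definition of $H$ gives $AA^T\preceq I$, and
$$\|A\|_F^2=\sum_{j\in J'}\sigma_j\ge\kappa|J'|.$$
Theorem 2.2 provides $S\subset J'$ with $|S|\ge\lfloor\kappa M/8\rfloor\ge D+2$ and $A_S^TA_S\succeq(\kappa/4)I$. Passing to a subset, we may assume that $|S|=D+2$. Let $U$ have columns $u_j$, $j\in S$. Since $H\succeq MI$,
$$U^TU\succeq MA_S^TA_S\succeq\frac{\kappa M}{4}I.$$

Given $\chi\in\{-1,1\}^S$, let $b=(\chi_j\zeta_j)_{j\in S}$ and $h=U(U^TU)^{-1}b$. Then
$$\|h\|^2=b^T(U^TU)^{-1}b\le\frac4{\kappa M}(D+2)\frac{36}{\kappa^2}\le1.$$
Moreover $U^Th=b$, that is, $\langle a_j,h\rangle=\chi_j(2W_j+3)$ for $j\in S$. Lemma 4.1 now gives
$$\chi_j\phi_j(x+h)\ge W_j+\tfrac32\ge|\phi_j(x)|+1\qquad\forall\,j\in S.$$

Because every sign pattern occurs, the indices $\omega_j$, $j\in S$, are distinct. At most one of them is $*$. Thus at least $D+1$ indices in $\Omega$ have property (2.2), contrary to the definition of $D$. □

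It remains to count the null steps, which we do by following the potential. The next lemma is the analogue of Vaidya's estimates [12] for the regularized barrier.

**Lemma 4.5.**

(a) A null step that leads to a regular state increases $\Phi$ by at least $\kappa$.

(b) A deletion in Step 2 decreases $\Phi$ by at most $3\kappa/4$.

*Proof.* We use two inequalities. Let $\rho(t)=-t-\log(1-t)\ge0$ for $t<1$. For $|z|\le1/2$,
$$\sup_{t<1}\{zt-\rho(t)\}=z-\log(1+z)\le z^2.$$
Therefore
$$\sigma\rho(t)-et\ge-e^2/\sigma\qquad\text{if }\sigma>0,\ |e|\le\sigma/2,\ t<1.\tag{4.2}$$

Next, consider any list of slopes and slacks. Compute $u_j$ and $\sigma_j$ at any point $d$ of its polyhedron, not necessarily the center. By Cauchy–Binet, the function $\theta\mapsto\log\det(MI+\sum_j\exp(\theta_j)u_ju_j^T)$ is convex. Its gradient at 0 is $(\sigma_j)$. Taking $\theta_j=-2\log(1-t_j)$ with $t_j=\langle u_j,h\rangle$, we obtain
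$$V(d+h)\ge V(d)+\sum_j\sigma_j\big(t_j+\rho(t_j)\big)\tag{4.3}$$
whenever $d+h$ lies in the polyhedron. This supporting inequality is also used in [14].

In the rest of the proof, $d,H,u_j,\sigma_j,\Phi$ refer to the center of the state before the change. Sums run over the records common to both lists.

(a) Label the new record 0. It was taken at $x+d$, where its minorant is exact and $\phi_0(x+d)>-1$. By (4.1),
$$s_0(d)=-\phi_0(x+d)-1-\tfrac12\|d\|^2<0.$$
Since the new state is regular, $s_0$ is positive somewhere, so $a_0\ne0$.

Let $\tau=4\kappa$. Choose $b>0$ so that $u=a_0/b$ satisfies $u^TH^{-1}u=\tau$. Replace $s_0(d+h)$ by the larger slack $b-\langle a_0,h\rangle$. This enlarges the polyhedron and lowers the barrier. It therefore suffices to bound the resulting function $F'$ from below.

Put $p=H^{-1}u$ and $\beta_j=\langle u_j,p\rangle$. Then
$$u=Mp+\sum_j\beta_ju_j,\qquad M\|p\|^2+\sum_j\beta_j^2=\tau,\qquad\beta_j^2\le\tau\sigma_j.$$
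By the rank-one update formulas, $F'(d)=\Phi+\frac12\log(1+\tau)$. At $d$, the new record has leverage $\tau/(1+\tau)$, and the others have leverages
$$\sigma_j'=\sigma_j-\frac{\beta_j^2}{1+\tau}\ge\frac{\sigma_j}{1+\tau}.$$
Apply (4.3) to the new list and discard the $\rho$ term of record 0. Using (3.3) and the expansion of $u$, we get
$$F'(d+h)\ge\Phi+\tfrac12\log(1+\tau)+\Big[\frac M2\|h\|^2+\frac{\tau M}{1+\tau}\langle p,h\rangle\Big]+\sum_j\big[\sigma_j'\rho(t_j)-e_jt_j\big],$$
where $e_j=\beta_j(\beta_j-\tau)/(1+\tau)$.

Since $\sigma_j\ge\kappa=\tau/4$, we have $|\beta_j-\tau|\le3\sqrt{\tau\sigma_j}$. Hence
$$|e_j|\le3\tau\sigma_j'\le\sigma_j'/2,\qquad e_j^2/\sigma_j'\le9\tau\beta_j^2.$$
The first bracket is at least $-\tau^2M\|p\|^2/2\ge-9\tau M\|p\|^2$. By (4.2), all the brackets together are at least $-9\tau^2$. The potential therefore increases by at least
$$\tfrac12\log(1+\tau)-9\tau^2\ge2\kappa-148\kappa^2\ge\kappa.$$

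(b) Label the deleted record 0, and now put $u=u_0$ and $\tau=\sigma_0<\kappa$. If $\tau=0$, then $a_0=0$ and $F$ does not change. Otherwise define $p$ and $\beta_j$ as before. This time,
$$(1-\tau)u=Mp+\sum_j\beta_ju_j,\qquad M\|p\|^2+\sum_j\beta_j^2=\tau(1-\tau),\qquad\beta_j^2\le\tau\sigma_j.$$
The new leverages at $d$ are $\sigma_j'=\sigma_j+\beta_j^2/(1-\tau)\ge\sigma_j$. By (4.3) and (3.3), the new function $F'$ satisfies, throughout its domain,
$$F'(d+h)\ge\Phi+\tfrac12\log(1-\tau)+\Big[\frac M2\|h\|^2-\frac{\tau M}{1-\tau}\langle p,h\rangle\Big]+\sum_j\big[\sigma_j'\rho(t_j)-e_jt_j\big],$$
where $e_j=\beta_j(\tau-\beta_j)/(1-\tau)$.

The deleted leverage was the smallest, so $|\tau-\beta_j|\le2\sqrt{\tau\sigma_j}$. Hence $|e_j|\le\sigma_j'/2$ and $e_j^2/\sigma_j'\le5\tau\beta_j^2$. The first bracket is at least $-5\tau M\|p\|^2$. By (4.2), the potential decreases by at most
$$-\tfrac12\log(1-\tau)+5\tau^2\le\tfrac12\tau+6\tau^2\le\tfrac34\kappa.\qquad\square$$

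A serious step changes every slope and every slack. The next estimate bounds the resulting loss independently of $G$, which is why the logarithm in (1.1) is additive.

**Lemma 4.6.** A serious step that leads to a regular state decreases $\Phi$ by at most $6M$.

*Proof.* Mark quantities at $x^+=x+d$ by a superscript $+$. Since $c_j$ has Hessian $-I$ and $f(x^+)\le f(x)$,
$$a_j^+=a_j-d,\qquad W_j^+\le W_j-\langle a_j,d\rangle+\tfrac12\|d\|^2.$$
By Lemma 4.3, both centers $d$ and $d^+$ have norm at most 2. Thus
$$s_j^+(d^+)\le s_j(d+d^+)+\tfrac12\|d\|^2+\langle d,d^+\rangle\le s_j(d+d^+)+6.$$
Take $d^*$ from (3.2) for the old state, and let $w=(d+d^++d^*)/2$. Then $\|w\|\le5/2$ and
$$s_j(w)\ge\tfrac12s_j^+(d^+)+1.$$
In particular, $w$ lies in the old polyhedron. Since $a_ja_j^T\preceq2a_j^+(a_j^+)^T+2dd^T$, we obtain
$$\frac1M\sum_j\frac{a_ja_j^T}{s_j(w)^2}\preceq8K+2dd^T,\qquad\text{where }K=\frac1M\sum_ju_j^+(u_j^+)^T.$$
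The matrix $K$ has rank at most $M$, so
$$\det(I+8K+2dd^T)\le(1+2\|d\|^2)\det(I+8K)\le9\cdot8^M\det(I+K).$$
As $\frac12\log\det(I+K)\le\Phi^+$, it follows that
$$\Phi\le F(w)\le\tfrac{25}8M+\log3+\tfrac M2\log8+\Phi^+\le6M+\Phi^+.\qquad\square$$

**Lemma 4.7.** In a regular state, $\Phi\le2M+\frac M2\log(1+G^2/M)$.

*Proof.* Let $w=d^*/2$. Then $s_j(w)\ge(W_j+7)/2$, while $\|a_j\|\le G+W_j+1$ by Lemma 4.1. Thus $\|a_j\|/s_j(w)\le G+2$. The matrix $M^{-1}\sum_ja_ja_j^T/s_j(w)^2$ therefore has trace at most $(G+2)^2$ and rank at most $M$. By the arithmetic–geometric mean inequality,
$$\Phi\le F(w)\le\frac M8+\frac M2\log\Big(1+\frac{(G+2)^2}M\Big).$$
The claim follows from $1+(G+2)^2/M\le9(1+G^2/M)$. □

We can now state the main result, in the original units.

**Theorem 4.8.** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\epsilon>0$, and let $k\ge\max\{1,D\}$. Then Algorithm V stores at most $Ck$ records and returns a feasible $\epsilon$-stationary point after at most
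$$Ck\left[\frac{L\Delta}{\epsilon^2}+\log\Big(2+\frac{G^2}{k\epsilon^2}\Big)\right]\tag{4.4}$$
evaluations. One may take $k=2m$ if $P$ has at most $m\ge1$ bands. More generally, one may take any bound $k\ge1$ on the VC dimension of the violation sets.

*Proof.* We work in the scaled units. Let $\bar M$ be the smallest power of 2 that is at least $144\kappa^{-3}(k+2)$. By Proposition 4.4, $M\le\bar M$ throughout. Each serious step lowers $f$ by at least 1, so there are at most $\Delta$ of them.

Consider the part of the run during which $M$ has a given value. It starts with $J=\emptyset$ and $\Phi=0$. Suppose that a regular state is reached after $N_0$ null steps and $N_1$ serious steps of this part. There have then been at most $N_0$ deletions. Lemmas 4.5–4.7 give
$$\frac\kappa4N_0\le6MN_1+2M+\frac M2\log\Big(1+\frac{G^2}M\Big).$$

Every evaluation leads to a regular state, unless the algorithm stops immediately after it. Sum the last inequality over $M=2^{-i}\bar M$, using
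$$\log(1+2^iG^2/\bar M)\le i+\log(1+G^2/\bar M).$$
The total number of evaluations is then at most
$$1+\Delta+\frac{4\bar M}\kappa\Big[6\Delta+5+\log\Big(1+\frac{G^2}{\bar M}\Big)\Big].$$
Only finitely many steps separate consecutive evaluations. Hence the algorithm stops, and Proposition 4.2 applies.

In the original units, $\Delta$ and $G$ are replaced by $100L\Delta/\epsilon^2$ and $10G/\epsilon$. This gives (4.4). The last two assertions follow from Proposition 2.1. □

The theorem also covers worst-case objectives, for which no feasible point has to be supplied.

**Corollary 4.9.** Let $\psi(x)=\max_{\omega\in\Omega}\phi(x,\omega)$, with the maximum attained and $\phi$ satisfying Assumption 1. Suppose that $\psi(x_0)-\inf\psi\le\Delta$, and that $\|\nabla\phi(x,\omega)\|\le G$ whenever $\psi(x)\le\psi(x_0)$. Suppose also that the sets $\{\omega\mid\phi(y,\omega)>t\}$, $y\in\mathbb R^n$, $t\in\mathbb R$, have VC dimension at most $k$, where $k\ge1$.

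Then, for $0<\epsilon\le G$, one can find a point $x$, indices $\omega_j$ and convex weights $\nu_j$ with
$$\Big\|\sum_j\nu_j\nabla\phi(x,\omega_j)\Big\|\le\epsilon,\qquad\sum_j\nu_j\big(\psi(x)-\phi(x,\omega_j)\big)\le\frac{\epsilon^2}L.$$
The number of evaluations of $\psi$, each with the gradient at one maximizer, is bounded by (4.4) with another absolute constant.

*Proof.* Apply Theorem 4.8, with tolerance $\epsilon/4$, to the problem of minimizing $G\xi$ subject to $\phi(x,\omega)-G\xi\le0$. Start at $(x_0,\psi(x_0)/G)$. Let $\lambda=1-\mu_0$. The $\xi$ component of (2.1) gives $|1-2\lambda|\le1/4$, so $\lambda\ge3/8$. Take $\nu_j=\mu_j/\lambda$ and use $\psi(x)\le G\xi$. □

## 5. Two Families of Hard Problems

We now show that both terms of (1.1) are needed. Throughout this section $m\ge1$ and
$$C_1\epsilon^2\le L\Delta\le G^2,\qquad C_1m\epsilon^2\le G^2,\tag{5.1}$$
where $C_1$ is a sufficiently large absolute constant. The letter $c$ denotes positive absolute constants.

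Let $\mathcal P$ be the class of problems, in all dimensions, that have $\Omega=[0,1]$, continuous $\phi$ and $\nabla\phi$, and at most $m$ bands, and that satisfy Assumptions 1 and 2 with $x_0=0$.

Both families are obtained by placing finitely many constraints at equally spaced nodes of $[0,1]$ and interpolating linearly in $\omega$. The number of bands is then the number of maximal runs of consecutive violated nodes. Multipliers in (2.1) can be moved to the nodes without changing their combination of gradients. In both proofs we treat the output of the algorithm as one further evaluation point.

The first bound holds even with more information. An *extended evaluation* at $y$ reveals $f(y)$, $\nabla f(y)$ and the whole function $\phi(y,\cdot)$. It then gives $\nabla\phi(y,\omega)$ at one index chosen by the algorithm. The construction adapts the chain functions of [17] and the resisting oracle for finite sums of [18].

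**Proposition 5.1.** Under (5.1), every deterministic algorithm that finds $\epsilon$-stationary points on $\mathcal P$ needs at least $cmL\Delta/\epsilon^2$ extended evaluations in the worst case.

*Proof.* Let $p=2m$ and $T\ge1$. The variables are $\xi\in\mathbb R$, $v\in\mathbb R^p$ and $z\in\mathbb R^{T(m+2)}$. We shall choose orthonormal vectors $b_1,\dots,b_T$ and sets $A_1,\dots,A_T\subset\{1,\dots,p\}$ with $|A_t|\ge m$. Write $z_t=\langle b_t,z\rangle$, and let $\chi_{ti}$ be the indicator of $i\in A_t$.

Fix a nondecreasing $C^2$ function $\alpha$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. With the convention $z_0=1$, define
$$R(z)=\Big(1+\sum_{t=1}^T\min\{z_t,0\}^2\Big)^{1/2},\qquad g_i(z)=R(z)-\sum_{t=1}^T\alpha(z_{t-1})(1+\chi_{ti}\tanh z_t).$$
The objective is $f=\xi$. The constraint at node $i$ is
$$g_i(z)+\sqrt p\,(v_i-\bar v)-\xi\le0,$$
where $\bar v$ is the mean of the components of $v$.

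There are at most $m$ bands, and the origin is feasible. Averaging the constraints shows that $\xi\ge-2T$ at feasible points. The gradients have norm $O(\sqrt T+\sqrt m)$. They are Lipschitz with an absolute constant $L_0$, because $\nabla R$ is 1-Lipschitz and the sum in $g_i$ has a tridiagonal Hessian with bounded entries in the coordinates $z_t$.

*No point with $z_T=0$ is stationary with tolerance $\epsilon_0=1/20$.* Suppose that node multipliers $\mu_i$, with sum $\lambda=1-\mu_0$, satisfy the first inequality in (2.1). Its $\xi$ component gives $\lambda\ge(1-\epsilon_0)/2$. Its $v$ component and the Cauchy–Schwarz inequality give $\sum_i|\mu_i-\lambda/p|\le\epsilon_0$. Therefore
$$\sum_{i\in A_t}\mu_i\ge\frac\lambda2-\epsilon_0\ge\frac3{16}\qquad\text{for every }t.$$

Each term of $g_i$, taken with its sign, is nonincreasing in every $z_t$. Hence these terms cannot cancel in the gradient. Let $t$ be the first index with $z_t<1$, so that $\alpha(z_{t-1})=1$. If $z_t\ge-1$, the component of $\sum_i\mu_i\nabla g_i$ along $b_t$ has magnitude at least $\frac3{16}(\cosh 1)^{-2}>\epsilon_0$. If $z_t<-1$, then
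$$\Big\|\sum_i\mu_i\nabla g_i\Big\|\ge\lambda\|\nabla R\|\ge\frac\lambda{\sqrt2}>\epsilon_0.$$
Both cases contradict (2.1).

*Choice of $b_t$ and $A_t$.* Suppose that $z_s=0$ for all $s\ge t$. Since $\alpha(0)=\alpha'(0)=0$, the values $g_i(z)$ depend only on $b_s,A_s$ with $s<t$. The same holds for $\nabla g_i(z)$, except for the single term $-\chi_{ti}\alpha(z_{t-1})b_t$.

Divide the run into $T$ rounds of $\lfloor m/2\rfloor+1$ evaluations, padding it if it ends early. Answer the first $\lfloor m/2\rfloor$ evaluations of round $t$ as if $z_s=0$ for $s\ge t$ and the exceptional term were absent. Each requested gradient involves at most two nodes. Let $A_t$ consist of the nodes not involved in these requests, so that $|A_t|\ge m$.

When the last point of the round is submitted, choose $b_t$ orthogonal to $b_1,\dots,b_{t-1}$ and to the $z$ components of all points submitted so far. The dimension is large enough for this. Answer that evaluation with the exceptional term included.

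All answers agree with the final problem, and all submitted points have $z_T=0$. Thus at least $T(\lfloor m/2\rfloor+1)\ge Tm/2$ evaluations are needed.

*Scaling.* Replace each function $g(y)$ by $ag(y/b)$, where $a/b=\epsilon/\epsilon_0$ and $a/b^2=L/L_0$. The gap becomes $O(T\epsilon^2/L)$, and the gradient bound becomes $O(\epsilon\sqrt T+\epsilon\sqrt m)$. By (5.1), the problem belongs to $\mathcal P$ for $T=\lfloor cL\Delta/\epsilon^2\rfloor\ge1$. □

The second family uses nested intervals in the manner of Nemirovsky and Yudin [19]. It relies on the freedom of an ordinary evaluation to return any violated index.

**Proposition 5.2.** Under (5.1), every deterministic algorithm that finds $\epsilon$-stationary points on $\mathcal P$ needs at least $cm\log(2+G^2/(m\epsilon^2))$ evaluations in the worst case.

*Proof.* Scale so that $L=\epsilon=1$, and put $T=\lfloor\log_3(G/(4\sqrt m))\rfloor$. The variables are $\xi\in\mathbb R$ and $v\in\mathbb R^m$, and $f=(\xi-2)^2/2$.

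For each $i\le m$ we choose intervals $[\theta_{it}^-,\theta_{it}^+]$, $t=0,\dots,T$. The first is $[-m^{-1/2},m^{-1/2}]$, and each subsequent one is the left or right third of its predecessor. The upper and lower constraints are, respectively,
$$\tfrac G2(v_i-\theta_{it}^+\xi)\le0,\qquad\tfrac G2(\theta_{it}^-\xi-v_i)\le0.$$
Arrange them in $m$ blocks. Block $i$ lists its upper constraints for $t=T,\dots,0$ and then its lower constraints for $t=0,\dots,T$.

If $\xi\ge0$, the violated nodes of a block form an initial or a final segment. If $\xi<0$, they form a final segment of the upper constraints followed by an initial segment of the lower ones. In either case they are consecutive, so there are at most $m$ bands. Assumptions 1 and 2 hold by (5.1).

The origin is not stationary. Indeed, let $\theta_i$ be the midpoint of the last interval in block $i$, and put $h=(1,\theta_1,\dots,\theta_m)$. Then $\|h\|\le\sqrt2$. At the origin, $f$ has derivative $-2$ along $h$, and every constraint has derivative at most $-\frac G2m^{-1/2}3^{-T}\le-2$. Every convex combination of the gradients therefore has norm at least $\sqrt2$.

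Answer the first $mT$ evaluations as follows, giving a repeated point its earlier answer. Report the origin as feasible. At any other point with $\xi\le0$, some constraint with $t=0$ is violated, and we return it. At a point with $\xi>0$, select a block $i$ whose interval has been refined fewer than $T$ times. Refine it to an outer third that does not contain $v_i/\xi$, and return the resulting violated constraint. Complete the intervals arbitrarily afterwards.

Every submitted point is either the origin or infeasible. Hence at least $mT$ evaluations are needed. By (5.1), $T\ge c\log(2+G^2/m)$. □

An extended evaluation can simulate an ordinary one by selecting a violated index. Taking the larger of the two lower bounds and applying Theorem 4.8, we obtain the following result.

**Theorem 5.3.** Assume (5.1). The least worst-case number of evaluations with which a deterministic algorithm can find an $\epsilon$-stationary point on $\mathcal P$ is, up to absolute constant factors,
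$$m\left[\frac{L\Delta}{\epsilon^2}+\log\Big(2+\frac{G^2}{m\epsilon^2}\Big)\right].$$
Algorithm V attains this order.

## 6. Discussion

Theorem 5.3 measures how much easier a functional constraint is than a general nonsmooth one. For fixed $m$ the complexity has the order $\epsilon^{-2}$ of smooth unconstrained optimization. Its leading term grows linearly with $m$, and reaches the order $\epsilon^{-4}$ of general weakly convex optimization when $m$ is of order $G^2/\epsilon^2$. By Proposition 2.1(iii), the bound for Algorithm V grows no further beyond that point. The same proposition shows that (4.4) always holds with $k=n$.

On a mesh, an evaluation consists of scanning constraint values until a violation is found and computing one constraint gradient. Suppose that $\Delta$ and $G$ are valid for all the discretized problems. Then the numbers of scans, gradients and stored records are bounded independently of the mesh, however coarse or fine it is. The cost of an individual scan does grow with the mesh.

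Suppose, in addition, that $\Omega$ is a compact interval, that $\phi$ and $\nabla\phi$ are continuous, and that there are at most $m$ bands. Run the algorithm from $x_0$ with tolerances and mesh widths tending to zero. Each output satisfies (2.1) with $O(m)$ indices. Passing to subsequences of indices and multipliers shows that every accumulation point is a feasible Fritz John point of $P$. It is a Kuhn–Tucker point under the constraint qualification of [3].

The results have several limitations. The absolute constants in our proofs are very large, and we make no claim about numerical performance. The constant $L$ is assumed known. The convex subproblems in Steps 1 and 2 are assumed to be solved exactly, although by (3.1) and (3.3) they involve at most $M$ variables. The lower bounds do not cover randomized algorithms, and the logarithmic term has not been shown necessary when the whole function $\phi(y,\cdot)$ is available. Finally, we do not know whether a method based only on quadratic direction-finding problems, such as that of [3], can attain (1.1).
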